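# De-sparsifying Hypergraphs: Near-Linear Sketches Match Classical Algorithms for Acyclic Fitting Problems of Every Fixed Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi, Khanna and Putterman showed that any polynomial-time approximation algorithm for correlation clustering can be run on an $\widetilde O(n)$-bit linear sketch with essentially no loss. Their method turns a weighted sparsifier back into a simple graph. We ask whether such a transfer is possible when the data concerns $k$-tuples instead of pairs. There is an obstacle: under the standard noisy $k$-XOR conjecture, efficient de-sparsification from independent samples needs $n^{k/2-o(1)}$ samples.

We bypass this obstacle for every fixed $k$. From an $\widetilde O(n)$-bit linear sketch of any $k$-uniform hypergraph with $m$ edges, we recover a simple hypergraph that has the same number of edges, up to $o(m+|Q|)$, in every set $Q$ defined by an acyclic system of equalities. Recovery takes polynomial time and $\widetilde O(n)$ working space.

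This gives a black-box transfer for fitting problems in which every $k$-tuple carries a label and the solutions satisfy an acyclicity condition. Any polynomial-time $\alpha$-approximation with $\alpha\le\operatorname{polylog} n$ becomes a polynomial-time $(1+o(1))\alpha$-approximation from an $\widetilde O(n)$-bit sketch, and hence in one pass over a dynamic stream. The problems include hypergraph correlation clustering, betweenness in tournaments, and fitting a binary tree to rooted triplets or quartets. The exponent of the hidden logarithmic factors is exponential in $k$.

## 1 Introduction

Many clustering, ranking and phylogeny problems have a common form. Each $k$-tuple of $n$ objects carries a label, and we want the partition, order or tree that contradicts the fewest labels. The input has about $n^k$ entries, while a solution takes only $\widetilde O(n)$ bits. We show that a linear sketch of about the size of a solution suffices to match classical approximation algorithms for these problems. The main tool is a new kind of de-sparsification for hypergraphs.

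### 1.1 Fitting Problems and Sketches

We consider the following problems. In each of them, the cost of a solution is the number of input labels it contradicts.

1. **Hypergraph correlation clustering.** Every $k$-set is labeled "inside one cluster" or "split", and a solution is a partition.
2. **Block model fitting.** A solution colors the objects with at most $\operatorname{polylog} n$ colors and predicts the label of a tuple from its colors.
3. **Ranking from pairs or triples.** A solution is a linear order. For example, in *betweenness* every triple names its middle element.
4. **Triplet and quartet fitting.** Every triple is labeled with a rooted binary topology, or every $4$-set with an unrooted one. A solution is a binary tree.

Space is not the difficulty by itself. A norm sketch with failure probability $2^{-\widetilde O(n)}$ estimates the cost of every solution, and one can then try them all, as in [CGMV20]. The difficulty is to decode in polynomial time.

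For correlation clustering on graphs, Assadi, Khanna and Putterman [AKP25] solved this problem. They build from the sketch a simple graph on which every clustering has nearly its true cost, and hand this graph to a classical algorithm. Their construction uses eigenvalues to compare two graphs, and no comparable efficient test is known for tensors.

> *Can near-linear sketches match classical algorithms when the constraints have arity three or more?*

We show that they can.

> **Result 1.** Fix $k$ and one of the problems 1–4. If the problem has a polynomial-time $\alpha$-approximation with $\alpha\le\operatorname{polylog} n$, then a $(1+o(1))\alpha$-approximation can be recovered in polynomial time, with high probability, from a linear sketch of $\widetilde O(n)$ bits.

The result holds for every class of solutions that is $\operatorname{polylog}(n)$-*acyclic* (Definition 2.2). The sketch depends only on numerical parameters, and not on the class or the algorithm.

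Suitable classical algorithms exist. Hypergraph correlation clustering has a constant-factor approximation [GVW18], and betweenness has a PTAS [KS11]. For triplets and quartets, Appendix A.1 gives an $O(\log^2 n)$-approximation, and any better ratio transfers as well.

### 1.2 A New Question: What Can Be De-sparsified in a Hypergraph?

Let $V=[n]$, and let $R\subseteq V^k$ be a set of hyperedges. A *box* is a set $A_1\times\dots\times A_k$. A reweighted sample of $O(n/\delta^2)$ independent hyperedges estimates $|R\cap Q|$ to within $\delta|R|$ for every box $Q$, so it is a good sparsifier.

The plan of [AKP25] would now turn this sample into an unweighted hypergraph. In Appendix A.2 we show that doing so from $n^{k/2-\Omega(1)}$ independent samples would break the noisy $k$-XOR conjecture. This is the barrier that Barak and Moitra [BM16] identified for tensor completion.

We change both the sample and the guarantee. Our samples are correlated: hyperedges that share a prefix tend to be kept together. Our guarantee allows the error on a test set $Q$ to grow with $|Q|$. The test sets are *tree patterns*, which are defined by equalities $f(u_i)=g(u_j)$ along the edges of a tree on the $k$ coordinates. Boxes are tree patterns, and so is the set of tuples that lie inside a cluster of a partition.

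> **Result 2.** Fix $k$, and let $\delta\ge1/\operatorname{polylog} n$. From an $\widetilde O(n)$-bit linear sketch of any $R\subseteq V^k$, one can compute with high probability a set $\widetilde R\subseteq V^k$ with $|\widetilde R|\in(1\pm\delta)|R|$ and
> $$\big||\widetilde R\cap Q|-|R\cap Q|\big|\le\delta\,(|R|+|Q|)\qquad\text{for every tree pattern }Q.$$
> This takes polynomial time and $\widetilde O(n)$ space. The output is an $\widetilde O(n)$-bit description that answers membership queries for $\widetilde R$.

No assumption is made on $R$. The barrier of Appendix A.2 applies even to this weaker guarantee, so under the conjecture independent samples cannot replace our sketch.

### 1.3 Implications for Sublinear Algorithms

The following corollaries hold under the hypotheses of Result 1. All the algorithms run in polynomial time and succeed with high probability.

**Corollary 1.1.** *A $(1+o(1))\alpha$-approximation can be computed in one pass over a dynamic stream. The algorithm uses $\widetilde O(n)$ bits during the stream. Afterwards it uses $\widetilde O(n)$ bits plus the working space of the classical algorithm on a read-only input.*

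For example, betweenness in tournaments has a one-pass PTAS that keeps $\widetilde O(n)$ bits of its $\Theta(n^3)$-bit input.

**Corollary 1.2.** *The same ratio is achievable with $\widetilde O(n)$ bits of communication per machine in the coordinator model. It is also achievable in $O(1)$ MPC rounds with polynomially many machines, each sending and receiving $\widetilde O(n)$ bits per round.*

The decoder of [AKP25] needs polynomial space after the stream, whichever classical algorithm is used. Ours does not, which gives one more consequence.

**Corollary 1.3.** *Suppose the classical algorithm is a polynomial-time streaming algorithm with $\widetilde O(n)$ space and any number of passes. Then ratio $(1+o(1))\alpha$ is achievable in one pass over a dynamic stream with $\widetilde O(n)$ space in total.*

**Remark 1.4.** The exponent hidden in $\widetilde O(\cdot)$ is $2^{O(k)}$. We do not know whether Result 2 extends to cyclic systems of equalities, or whether some other sketch can avoid the term $\delta|Q|$.

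### 1.4 Our Techniques

**Why the weaker guarantee suffices.** Suppose we hold a solution $B$ of cost $d$. By linearity, we can subtract $B$ from the sketch and de-sparsify the $d$ labels it gets wrong. Any better solution differs from $B$ on at most $2d$ tuples. For our problems, this difference is a combination of a few tree patterns whose total size is $\widetilde O(d)$. The term $\delta|Q|$ is therefore affordable. Running the classical algorithm on the de-sparsified instance improves $B$, and $O(\log n)$ repetitions suffice.

**Finding a pattern that witnesses an error.** We prove Result 2 by multiplicative weights. The main task is to find, from a sketch, a tree pattern on which the current guess is wrong, given only that a small such pattern exists.

We replace the equalities of the unknown pattern by learned ones, one leaf of its tree at a time. Seen from a leaf, the pattern is a disjoint union of rectangles between prefixes and vertices. The pattern is small, so the error is fairly dense in these rectangles. A few sampled prefixes per rectangle then reveal useful vertex sets. The rectangles have disjoint vertex sides, so all this information takes $\widetilde O(n)$ bits. We then sum out the leaf coordinate and continue with arity one lower.

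### 1.5 Related Work

Graph sketching was introduced in [AGM12]. Linear sketches for weighted hypergraph cut sparsifiers appear in [GMT15, KPS24]. For arity two, there are semi-streaming algorithms designed for particular fitting problems, such as feedback arc set in tournaments [CGMV20, BJW22] and ultrametrics [CDKP25]. Quartet fitting on complete inputs is studied in [JKL01]. We know of no earlier black-box transfer in near-linear space for arity three or more.

Several ingredients are borrowed.

- Estimating costs relative to a current solution, and then iterating, is the scheme of Ailon, Begleiter and Ezra [ABE12] in active learning.
- Our boosting step follows proofs of the dense model and hard-core theorems [RTTV08, BHK09].
- Rows and fibers serve as witnesses of irregularity in dense regularity lemmas [ADLRY94, FK99].
- Structured samples are known to help in low-rank tensor completion [KS13, Zha19].
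- Tree patterns are a form of the acyclic joins of database theory [Yan81].

The main new ingredient is Lemma 4.1. It finds such a join in an arbitrary tensor, at any density, from a non-adaptive sketch of near-linear size.

## 2 Preliminaries

**Notation.** The arity $k$ and the label alphabet $\Sigma$ are fixed, and $V=[n]$ with $n\ge4$. Let $V^{(k)}$ be the set of $k$-tuples with distinct entries. The index set $P$ is $V^k$, or $V^{(k)}$, or the set of increasing tuples.

Instances and solutions are maps $P\to\Sigma$, and $\operatorname{dist}$ is Hamming distance. For such a map $G$ and $\sigma\in\Sigma$, let $G_\sigma\in\{0,1\}^{V^k}$ be the indicator of $\{u\in P:G(u)=\sigma\}$. For a tensor $E$ and a set $Q$, put $E(Q)=\sum_{u\in Q}E(u)$. The *fitting problem* of a class $\mathcal C$ is to minimize $\operatorname{dist}(G,C)$ over $C\in\mathcal C$.

We write $\mathsf p(\delta)$ for a quantity that is at most $(\log n/\delta)^{2^{O(k)}}$. High probability means probability $1-1/\operatorname{poly}(n)$.

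### 2.1 Tree Patterns and Acyclic Classes

We give every tuple a dummy coordinate $u_0$ with a single possible value.

**Definition 2.1.** A *shape* is a map $\pi$ with $\pi(i)\in\{0,\dots,i-1\}$ for $i\in[k]$. For $t\le k$, a pattern of shape $\pi$ in $V^t$ is a set
$$\{u\in V^t:\ f_i(u_{\pi(i)})=g_i(u_i)\text{ for all }i\in[t]\},$$
where $f_i,g_i$ are arbitrary colorings. A **tree pattern** is a subset of $V^k$ that has this form after a permutation of the coordinates.

Patterns are closed under adding a condition $u_i\in A$: give the vertices outside $A$ a $g_i$-color that $f_i$ does not use. Each equality needs at most $2n$ colors. Hence a tree pattern has a description of $O(n\log n)$ bits, and there are $2^{O(n\log n)}$ tree patterns.

**Definition 2.2.** Let $\gamma\ge1$. A class $\mathcal C$ is **$\gamma$-acyclic** if for all $C,C'\in\mathcal C$ and $\sigma\in\Sigma$ there are real coefficients $\lambda_Q$, indexed by tree patterns, such that
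$$C_\sigma-C'_\sigma=\sum_Q\lambda_Q\mathbf 1_Q\ \text{ on }P,\qquad\sum_Q|\lambda_Q|\le\gamma,\qquad\sum_Q|\lambda_Q|\,|Q|\le\gamma\operatorname{dist}(C,C').$$

Our algorithms never need to compute these coefficients.

### 2.2 Linear Sketches

A linear sketch of $G$ is a random linear map, chosen independently of $G$, applied to $(G_\sigma)_{\sigma\in\Sigma}$. Its size includes the random seed. Given the sketch and query access to a map $H$, we obtain the sketch of $(G_\sigma-H_\sigma)_\sigma$ by scanning $H$.

**Proposition 2.3 (sparse recovery; see [Mas69]).** *There is a deterministic linear sketch of $O(s\log n)$ bits that determines any vector in $\{0,\pm1\}^{\operatorname{poly}(n)}$ with at most $s$ nonzero entries. Decoding takes polynomial time and $O(s\log n)$ space.*

This is Reed–Solomon syndrome decoding. To *read* a vector on a set $\Omega$ *with budget $s$* means to apply this sketch to its restriction to $\Omega$. If the budget is exceeded, the answer may be arbitrary.

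**Proposition 2.4 ([AMS99]).** *A linear sketch of $O(\log^2n)$ bits estimates the squared Euclidean norm of a vector in $\{0,\pm1\}^{\operatorname{poly}(n)}$ to within a factor $1\pm\frac13$, with high probability.*

**Proposition 2.5 ([BR94]).** *Let $\nu\ge4$ be even and $\tau\in(0,1)$. Let $X_u\in[-1,1]$ be $\nu$-wise independent, with $\sum_u\mathbb E|X_u|\le U$ and $U\ge32\nu/\tau^2$. Then $\sum_uX_u$ is within $\tau U$ of its mean, except with probability $16\cdot2^{-\nu}$.*

This follows from the bound $\Pr[|X-\mathbb EX|\ge A]\le8\big((\nu\,\mathbb EX+\nu^2)/A^2\big)^{\nu/2}$ of [BR94] for sums of $[0,1]$-valued variables. Apply it to the positive and negative parts with $A=\tau U/2$.

## 3 De-sparsification for Fitting Problems: Proof of Result 1

The following theorem, together with Lemma 3.4, gives Result 1 on taking $\varepsilon=1/\log n$.

**Theorem 1.** *Let $\mathcal C$ be $\gamma$-acyclic and $\varepsilon\in(0,1)$. Let $\mathcal A$ be a polynomial-time algorithm that, given query access to any instance, returns an $\alpha$-approximation with constant probability. Suppose $S_{\mathcal A}$ bits of working space suffice to run $\mathcal A$ and to store and evaluate its output in polynomial time.*

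*Then there is a linear sketch of $s=n\cdot\mathsf p(\varepsilon/(\alpha\gamma))$ bits from which one recovers, for any instance $G$ and with high probability,*

1. *a $(1+\varepsilon)\alpha$-approximate solution for $G$, and*
2. *a description of an instance $\widetilde G$ with $\operatorname{dist}(\widetilde G,C)\in(1\pm\varepsilon)\operatorname{dist}(G,C)$ for all $C\in\mathcal C$.*

*Recovery takes time $\operatorname{poly}(s)$ and space $O(s+S_{\mathcal A})$.*

It rests on the following de-sparsification theorem, proved in Section 4. Result 2 is the case $\Sigma=\{0,1\}$ and $B\equiv0$. When $P$ is the set of increasing tuples, the output in this case is a simple $k$-uniform hypergraph.

**Theorem 2.** *For $\delta\in(0,1)$ there is a linear sketch of $s=n\cdot\mathsf p(\delta)$ bits with the following property. Let $G,B:P\to\Sigma$ be independent of its randomness, and let $d=\operatorname{dist}(G,B)$. Given the sketch of $G$ and query access to $B$, one can compute with high probability an $O(s)$-bit description of a map $\widetilde G:P\to\Sigma$ such that*

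- *(i) $|\operatorname{dist}(\widetilde G,B)-d|\le\delta d$, and*
- *(ii) $|G_\sigma(Q)-\widetilde G_\sigma(Q)|\le\delta(d+|Q|)$ for every $\sigma\in\Sigma$ and every tree pattern $Q$.*

*Computing the description, and evaluating $\widetilde G(u)$ from it and $B(u)$, take time $\operatorname{poly}(s)$ and space $O(s)$.*

### 3.1 Approximation from De-sparsification

**Lemma 3.1.** *Let $\mathcal C$ be $\gamma$-acyclic, let $B\in\mathcal C$, and let $\widetilde G$ satisfy (i) and (ii). Then for every $C\in\mathcal C$,*
$$|\operatorname{dist}(\widetilde G,C)-\operatorname{dist}(G,C)|\le\eta\,\big(d+\operatorname{dist}(G,C)\big),\qquad\text{where }\eta=3|\Sigma|\gamma\delta.$$

*Proof.* Every instance $H$ satisfies
$$\operatorname{dist}(H,C)=\operatorname{dist}(H,B)+\sum_\sigma\langle H_\sigma,B_\sigma-C_\sigma\rangle.$$
Compare $H=G$ with $H=\widetilde G$. By (i), the first terms differ by at most $\delta d$. Expand $B_\sigma-C_\sigma$ as in Definition 2.2. By (ii), the inner products for each $\sigma$ differ by at most $\delta\gamma(d+\operatorname{dist}(B,C))$. Finally, $\operatorname{dist}(B,C)\le d+\operatorname{dist}(G,C)$. ∎

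*Proof of Theorem 1.* By repeating $\mathcal A$ and keeping its best output, we may assume it succeeds with high probability. Choose $\delta$ so that $\eta=\varepsilon/(20\alpha)$. Let $I=\lceil k\log_2n\rceil+1$, and store $I+1$ independent copies of the sketch of Theorem 2.

Let $B^0\in\mathcal C$ be the output of $\mathcal A$ on a constant instance. Given $B^i$, apply Theorem 2 to a fresh copy with $B=B^i$. Let $B^{i+1}$ be the output of $\mathcal A$ on the resulting instance $\widetilde G$.

Write $d_i=\operatorname{dist}(G,B^i)$. Apply Lemma 3.1 to $B^{i+1}$ and to an optimal solution for $G$:
$$(1-\eta)d_{i+1}-\eta d_i\le\operatorname{dist}(\widetilde G,B^{i+1})\le\alpha\big((1+\eta)\mathrm{OPT}+\eta d_i\big).$$
Hence $d_{i+1}\le\frac{1+\eta}{1-\eta}\,\alpha\,\mathrm{OPT}+\frac\varepsilon9d_i$. Since $d_0\le n^k$, we get
$$d_I\le(1+\varepsilon/2)\,\alpha\,\mathrm{OPT}+\varepsilon/9.$$
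Costs are integers, so $d_I\le(1+\varepsilon)\alpha\,\mathrm{OPT}$, also when $\mathrm{OPT}=0$.

For the second claim, use the last copy with $B=B^I$. Since $d_I\le2\alpha\operatorname{dist}(G,C)$, the error in Lemma 3.1 is at most $\eta(2\alpha+1)\operatorname{dist}(G,C)\le\varepsilon\operatorname{dist}(G,C)$. ∎

### 3.2 Clusterings, Orders and Trees Are Acyclic

A **chain pattern** is specified by a box, nested sets of coordinates $I_1\supseteq\dots\supseteq I_m$, and colorings $f_1,\dots,f_m$ of $V$. It consists of the tuples $u$ in the box such that, for each $j$, the colors $f_j(u_i)$ with $i\in I_j$ are all equal.

**Lemma 3.2.** *The intersection of two chain patterns is a tree pattern.*

*Proof.* Give coordinate $i$ the pair $(p_i,q_i)$ that counts the sets containing $i$ in each of the two chains. Choose one coordinate for each pair that is maximal in the product order. Join the chosen coordinates in a path by increasing $p$, and hence by decreasing $q$. Attach every other coordinate as a leaf to a chosen coordinate that dominates it.

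A set $\{i:p_i\ge j\}$ consists of a suffix of the path and some leaves attached to that suffix, so it is connected. The same holds for $q$, with prefixes. Each all-equal condition is thus equivalent to equalities along the edges of a subtree.

Merge the equalities on each edge by using tuples of colors. Root the tree, attach its root to the dummy coordinate by a trivial equality, and impose the two boxes. ∎

A **chain partition of weight $w$** for $C:V^{(k)}\to\Sigma$ is a family of chain patterns $Q$ with weights $\lambda_Q\ge0$ such that

- $\sum_Q\lambda_Q\le w$,
- $\sum_Q\lambda_Q\mathbf 1_Q=1$ on $V^{(k)}$, and
- $C$ is constant on each $Q\cap V^{(k)}$.

In problems 1–4, solutions are defined on all of $V^{(k)}$. Either $P=V^{(k)}$, or $P$ consists of the increasing tuples and the label of a tuple determines the labels of its reorderings. In both cases two solutions disagree on at most $k!\operatorname{dist}(C,C')$ tuples of $V^{(k)}$.

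**Lemma 3.3.** *In this setting, if every member of $\mathcal C$ has a chain partition of weight $w$, then $\mathcal C$ is $k^kw^2$-acyclic.*

*Proof.* We remove repeated entries by color coding [AYZ95]. For a uniformly random $\chi:V\to[k]$,
$$\mathbf 1_{V^{(k)}}(u)=k^k\,\mathbb E_\chi\prod_i\mathbf 1[\chi(u_i)=i].$$
Multiply this identity by the chain partitions of $C$ and $C'$. By Lemma 3.2, this writes $\mathbf 1_{V^{(k)}}$ as a nonnegative combination of tree patterns, of total weight at most $k^kw^2$. Both solutions are constant on each of these patterns.

Keep the patterns on which $C_\sigma-C'_\sigma\ne0$, with the corresponding signs. Their weighted total size is the number of tuples of $V^{(k)}$ on which $C_\sigma\ne C'_\sigma$. This is at most $k!\operatorname{dist}(C,C')$. ∎

**Lemma 3.4.** *The solution classes of problems 1–4 are $\operatorname{polylog}(n)$-acyclic.*

*Proof.* We exhibit chain partitions.

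*Clusterings.* Let $c(v)$ be the cluster of $v$. The tuples inside a cluster form one chain pattern. Every other tuple satisfies $c(u_1)=\dots=c(u_{i-1})\ne c(u_i)$ for exactly one $i$. For a uniformly random map $h$ from clusters to $\{0,1\}$,
$$\mathbf 1[c(u_1)\ne c(u_i)]=4\,\mathbb E_h\,\mathbf 1[h(c(u_1))=0]\,\mathbf 1[h(c(u_i))=1].$$
This gives weight at most $4k$.

*Block models.* With $q$ colors, use the $q^k$ boxes formed by the color classes.

*Orders.* Write ranks in binary. Classify a triple by the first position at which its three ranks are not all equal, the first position at which the remaining pair differs, and the bits seen there. Each of the $O(\log^2n)$ classes is a chain pattern on which the relative order is constant. Pairs need only the first step.

*Quartets.* Let $T$ be an unrooted binary tree. A tree of maximum degree three with $m\ge2$ nodes has an edge whose removal leaves two parts of size at most $3m/4$. Splitting $T$ recursively in this way gives its nodes prefix-free binary addresses of length $O(\log n)$.

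The topology of four leaves is the pairing with the smallest sum of path lengths. We use two facts about any four nodes.

- If an edge separates two of them from the other two, that pairing has the strictly smallest sum.
- If an edge separates one of them from the other three, we may *move* it to the endpoint of that edge on its own side. All three sums change by the same amount.

Consider the first position at which the four addresses are not all equal. If they split two against two, then the position and the bits there define a chain pattern of constant topology.

Otherwise, name the leaves so that $d$ splits off first, then $c$, and finally $a$ splits from $b$. Fix the naming, the three positions, and the bits involved in the three splits. This gives one of $O(\log^3n)$ chain patterns. Within it, the three splitting edges $e_1,e_2,e_3$ and their orientations are determined by $a$ alone, and also by $b$ alone. Now proceed as follows.

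1. Move $d$ to $e_1$. If it now lies on the side of $e_2$ containing $c$, the topology is $ab|cd$.
2. Otherwise move $c$ to $e_2$. If $e_3$ separates the moved $c$ from the moved $d$, the topology is again determined by the three edges.
3. Otherwise one of $a,b$ is alone on its side of $e_3$. Move it to $e_3$. The topology is then a function of the other leaf.

Which case occurs depends only on the three oriented edges. So the topology is determined by a color of $a$ and a color of $b$, each taking $O(1)$ values. Splitting the pattern by these colors gives total weight $O(\log^3n)$.

*Triplets.* Attach an extra leaf $z$ to the root, so that $ab|c$ holds exactly when $ab|cz$ does. Fix the fourth coordinate to $z$ in the quartet partition. Equalities involving that coordinate become conditions on single coordinates, so the pieces remain chain patterns. ∎

## 4 De-sparsifying Hypergraphs: Proof of Result 2

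We now prove Theorem 2. Its core is the following lemma.

**Lemma 4.1.** *For $\delta\in(0,1)$ there is $\beta$ with $1/\mathsf p(\delta)\le\beta\le\delta$ such that the following holds. For every $r\ge n$ there is a linear sketch of $s=n\cdot\mathsf p(\delta)$ bits whose decoder outputs a tree pattern $\widehat Q$ in time $\operatorname{poly}(s)$ and space $O(s)$.*

*Suppose $E\in\{0,\pm1\}^{V^k}$ has at most $r$ nonzero entries, and some tree pattern $Q$ satisfies*
$$|E(Q)|\ge\delta r\qquad\text{and}\qquad|Q|\le r/\delta.$$
*Then $|E(\widehat Q)|\ge\beta r$ with probability at least $\beta$.*

### 4.1 Building the Linear Sketch

We first describe a procedure that can read $E$ on random sets with unlimited budget. Budgets are imposed in Section 4.3.

*Sampling at rate $p$* means keeping each item with probability $p$, using a fresh pairwise independent hash function. All rates are reciprocals of powers of two. Let $\ell=\lfloor k\log_2n\rfloor+1$ be the number of powers of two in $[1,n^k]$.

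Put $\delta_k=\delta$. For $t=k,\dots,1$, define the following parameters.

- $\rho_t=\delta_t/\ell^2$.
- $J_t$ is the least power of two that is at least $16/\rho_t$.
- $K_t$ is the least power of two that is at least $64J_t/\rho_t^3$.
- $\delta_{t-1}=\rho_t^6/(2^{13}K_t^2)$.

Then $\delta_{t-1}\ge2^{-37}\rho_t^{14}$, so $\delta_0\ge1/\mathsf p(\delta)$.

The procedure guesses an order of the coordinates and a shape $\pi$, uniformly at random. It sets $\Lambda=1$, and then learns colorings $f_t,g_t$ for $t=k,\dots,1$.

In step $t$ we drop the subscripts of $\rho,J,K$ and put $j=\pi(t)$. The *prefix* of a tuple $u$ is $(u_1,\dots,u_{t-1})$. A tuple is *live* if $E(u)\ne0$ and it satisfies the equalities learned so far, namely $f_i(u_{\pi(i)})=g_i(u_i)$ for all $i>t$.

> **Step $t$.**
>
> 1. **Guess.** Choose powers of two $N,L\in[1,n^k]$ uniformly at random. If $r/(N\Lambda)>2n/\rho$, stop and output the empty pattern.
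> 2. **Filter.** Sample tuples at rate $1/(JN\Lambda)$. Call a vertex $z$ *light* if no sampled tuple of $\operatorname{supp}E$ has $u_t=z$.
> 3. **Seed.** Sample a set $W$ of prefixes at rate $1/N$, and independently sample tuples at rate $1/\Lambda$. Let $S$ be the set of sampled live tuples with prefix in $W$. *Keep* $u\in S$ if $u_t$ is light, at most $K$ tuples of $S$ have the same $t$-th coordinate as $u$, and at most $KL$ tuples of $S$ have the same prefix as $u$.
> 4. **Color.** Each vertex $z$ picks at most one kept tuple with $u_t=z$, choosing each with probability exactly $1/K$. If it picks a tuple $u$ with prefix $w$, set $g_t(z)=(w,E(u))$.
> 5. **Attach.** Let $\Delta$ be the power of two in $(r/(2n),r/n]$. Sample tuples at rate $1/\Delta$. Each value $v$ of coordinate $j$ picks a uniformly random sampled tuple $u\in\operatorname{supp}E$ with $u_j=v$, if there is one, and sets $f_t(v)=g_t(u_t)$.
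> 6. **Update.** Replace $\Lambda$ by $KL\Lambda$.

Colors that remain undefined match nothing. The output $\widehat Q$ is defined by the $k$ learned equalities.

Each defined color class of $g_t$ has at most $KL$ vertices. Hence, at the start of step $t$, every $t$-tuple has at most $\Lambda$ extensions to a $k$-tuple that satisfy the learned equalities.

### 4.2 Eliminating One Coordinate

At the start of step $t$, for $y\in V^t$, let $F(y)$ be the sum of $E$ over the live extensions of $y$. Let $\mu(y)$ be the number of these extensions. Then
$$|F(y)|\le\mu(y)\le\Lambda,\qquad\sum_y\mu(y)\le r.$$
We maintain the following invariant.

> $(\mathrm I_t)$ Some pattern $Q\subseteq V^t$ of shape $\pi$ has $|F(Q)|\ge\delta_tr$ and $\Lambda|Q|\le r/\delta_t$.

If the order and shape were guessed correctly, $(\mathrm I_k)$ is the hypothesis of Lemma 4.1. After the last step, $(\mathrm I_0)$ implies $|E(\widehat Q)|\ge\delta_0r$.

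**Lemma 4.2.** *Condition on any history for which $(\mathrm I_t)$ holds. Then $(\mathrm I_{t-1})$ holds after step $t$ with probability at least $\delta_{t-1}/\ell^2$.*

*Proof.* Write $t$-tuples as $(x,z)$, where $x$ is the prefix. The pattern from $(\mathrm I_t)$ has the form
$$Q=\{(x,z):x\in Q',\ f^*(x_j)=g^*(z)\},$$
where $Q'\subseteq V^{t-1}$ has shape $\pi$. For each color $c$, put
$$X_c=\{x\in Q':f^*(x_j)=c\},\qquad Z_c=\{z:g^*(z)=c\}.$$
Then $Q=\bigcup_cX_c\times Z_c$. The sets $X_c$ are pairwise disjoint, and so are the sets $Z_c$.

Write $\mu(x)=\sum_z\mu(x,z)$ and $\mu(X_c)=\sum_{x\in X_c}\mu(x)$. Let $\deg_i(v)$ be the number of tuples of $\operatorname{supp}E$ with $u_i=v$.

**Choosing a scale.** By pigeonhole, there are powers of two $N,L$ such that the colors with
$$N\le|X_c|<2N,\qquad L\le|Z_c|<2L$$
satisfy $\sum_c|F(X_c\times Z_c)|\ge\rho r$. The procedure guesses this pair with probability $1/\ell^2$. We condition on this guess. The sum is at most $2N\Lambda n$, so the procedure does not stop.

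Discard those colors for which $\mu(X_c)>JNL\Lambda$. There are at most $r/(JNL\Lambda)$ of them, and each contributes at most $4NL\Lambda$. The loss is at most $4r/J\le\rho r/4$. From now on, $c$ ranges over the $m$ remaining colors. They satisfy
$$\sum_c|F(X_c\times Z_c)|\ge\tfrac34\rho r,\qquad\mu(X_c)\le JNL\Lambda,\qquad mNL\Lambda\le\Lambda|Q|\le r/\rho.\tag{1}$$

**The filter preserves the signal.** For every $z\in V$, let $F_c(z)=F(X_c\times\{z\})$. Note that $|F_c(z)|\le2N\Lambda$. Let $\theta_z$ be the probability that $z$ is light. The union bound and Chebyshev's inequality give, respectively,
$$1-\theta_z\le\frac{\deg_t(z)}{JN\Lambda},\qquad\theta_z\deg_t(z)\le JN\Lambda.\tag{2}$$
Since the sets $Z_c$ are disjoint, (1) and (2) imply
$$\sum_c\sum_{z\in Z_c}\theta_z|F_c(z)|\ge\tfrac34\rho r-\frac{2r}J\ge\frac{\rho r}2.$$
This sum has at most $2Lm$ terms. By Cauchy–Schwarz and (1),
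$$\sum_c\sum_{z\in V}\theta_zF_c(z)^2\ge\frac{(\rho r/2)^2}{2Lm}\ge\frac{\rho^3rN\Lambda}8.\tag{3}$$

**The learned color classes capture the signal.** Let $D_\omega=g_t^{-1}(\omega)$, and define
$$\Gamma=\sum_c\ \sum_{w\in W\cap X_c}\Big(F(X_c\times D_{(w,+1)})-F(X_c\times D_{(w,-1)})\Big).$$
Consider a live tuple $u$ with prefix $w\in X_c$ and $u_t=z$. If $z$ picks $u$, then $u$ contributes $E(u)F_c(z)$ to $\Gamma$. This happens with probability
$$\frac{\theta_z(1-o_u)}{KN\Lambda},$$
where $o_u$ is the probability, given $u\in S$, that $u$ violates one of the two size limits in item 3. For fixed $c$ and $z$, the values $E(u)$ of these tuples sum to $F_c(z)$. Therefore
$$KN\Lambda\cdot\mathbb E\Gamma\ge\sum_c\sum_z\theta_zF_c(z)^2-\sum_u\theta_z|F_c(z)|\,o_u,\tag{4}$$
where the last sum is over the live tuples with prefix in some $X_c$.

Condition on $u\in S$. Another live tuple lies in $S$ with probability $1/\Lambda$ if it has prefix $w$, and with probability $1/(N\Lambda)$ otherwise. Using $\mu(w,z)\le\Lambda$, Markov's inequality gives
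$$o_u\le\frac1K\Big(1+\frac{\deg_t(z)}{N\Lambda}\Big)+\frac{\mu(w)}{\Lambda KL}.$$
By (2), the first term contributes at most $r\cdot2N\Lambda(1+J)/K$ to the last sum in (4).

For the second term, note that $\sum_z\mu(w,z)|F_c(z)|\le\Lambda\sum_z|F_c(z)|\le\Lambda\mu(X_c)$. By (1), its contribution is at most
$$\sum_c\sum_{w\in X_c}\frac{\mu(w)}{\Lambda KL}\cdot\Lambda\mu(X_c)=\sum_c\frac{\mu(X_c)^2}{KL}\le\frac{rJN\Lambda}K.$$
The two contributions total at most $4JrN\Lambda/K\le\rho^3rN\Lambda/16$. Together with (3) and (4), this gives
$$\mathbb E\Gamma\ge\frac{\rho^3r}{16K}.\tag{5}$$

**Values of coordinate $j$ attach to useful classes.** Let $v$ range over the values for which $c=f^*(v)$ is a remaining color. Put
$$X^v=\{x\in Q':x_j=v\},\qquad h(v,\omega)=F(X^v\times D_\omega),\qquad\mathcal L_v=(W\cap X_c)\times\{\pm1\}.$$
Then $\Gamma\le\sum_v\sum_{\omega\in\mathcal L_v}|h(v,\omega)|$, and $\mathbb E|\mathcal L_v|\le4$.

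Let $d_v=\Delta+\deg_j(v)$, so that $\sum_vd_v\le2r$. By pairwise independence and Jensen's inequality, $v$ picks any given tuple of $\operatorname{supp}E$ with $u_j=v$ with probability at least
$$\frac1\Delta\cdot\frac1{1+\deg_j(v)/\Delta}=\frac1{d_v}.$$
At least $|h(v,\omega)|$ such tuples have $u_t\in D_\omega$. So, given the outcome of items 1–4, we have $f_t(v)=\omega$ with probability at least $|h(v,\omega)|/d_v$.

Let $H=\sum_v|h(v,f_t(v))|$, where undefined colors contribute zero. By Cauchy–Schwarz and (5),
$$\mathbb EH\ge\mathbb E\sum_v\sum_{\omega\in\mathcal L_v}\frac{h(v,\omega)^2}{d_v}\ge\frac{(\mathbb E\Gamma)^2}{\mathbb E\sum_v|\mathcal L_v|d_v}\ge\frac{(\mathbb E\Gamma)^2}{8r}\ge4\delta_{t-1}r.$$
Since $0\le H\le r$, we have $H\ge2\delta_{t-1}r$ with probability at least $2\delta_{t-1}$.

**The new pattern.** Suppose $H\ge2\delta_{t-1}r$. Split the values $v$ according to the sign of $h(v,f_t(v))$. One of the two parts, call it $A$, satisfies
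$$\Big|\sum_{v\in A}h(v,f_t(v))\Big|\ge\delta_{t-1}r.$$
The set $Q_{\rm new}=\{x\in Q':x_j\in A\}$ is a pattern of shape $\pi$. The tensor for the next step is
$$F_{\rm new}(x)=\sum_{z:\,g_t(z)=f_t(x_j)}F(x,z),$$
so the displayed sum over $A$ equals $F_{\rm new}(Q_{\rm new})$. Finally,
$$KL\Lambda\,|Q_{\rm new}|\le K\Lambda\sum_c|X_c||Z_c|\le Kr/\delta_t\le r/\delta_{t-1}.$$
Thus $(\mathrm I_{t-1})$ holds. ∎

### 4.3 Concluding the Proof of Lemma 4.1

By Lemma 4.2, the procedure with unlimited budget achieves $|E(\widehat Q)|\ge\delta_0r$ with probability at least
$$\beta_0=(k!)^{-2}\prod_{t=1}^k\frac{\delta_{t-1}}{\ell^2}\ge\frac1{\mathsf p(\delta)}.$$

Each step reads $E$ on three sets: the samples of items 2 and 5, and the set of sampled tuples with prefix in $W$. Liveness is checked after reading. These sets depend only on the guesses and the hash functions. In particular, $\Lambda$ depends only on earlier guesses. So all the sets can be fixed before the input arrives, and reading them with a budget is a linear sketch.

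By the test in item 1 and the choice of $\Delta$, each set contains at most $2n/\rho_1$ nonzero entries in expectation. Give each set the budget $\lceil12kn/(\rho_1\beta_0)\rceil$. By Markov's inequality, some budget is exceeded with probability at most $\beta_0/2$.

The decoder stores only the entries it reads and the learned colorings. Since $\beta_0\le\delta_0\le\delta$, the lemma holds with $\beta=\beta_0/2$. ∎

### 4.4 Concluding the Proof of Theorem 2

**Parameters.** Let $\kappa=1+\ln(|\Sigma|n^k)$ and $\delta'=\delta/(32\kappa)$. Let $\beta$ be given by Lemma 4.1 for $\delta'$, and let $\tau$ be the power of two in $(\beta/8,\beta/4]$.

A *test* is a function $\psi:P\times\Sigma\to\{0,\pm1\}$ of one of the forms
$$\psi(u,b)=\pm\mathbf 1[u\in Q,\ b=\sigma]\qquad\text{or}\qquad\psi(u,b)=\pm\mathbf 1[b\ne B(u)],$$
where $Q$ is a tree pattern. Write $\psi(H)=\sum_u\psi(u,H(u))$.

Choose an even $\nu=\Theta(n\log n)$ large enough that Proposition 2.5 survives a union bound over all tests. Let $r_0$ be the least power of two that is at least $128\nu/\tau^2$.

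By Proposition 2.4, we either learn that $d=0$ and output $B$, or find a power of two $r$ with
$$4\kappa d\le r\le32\kappa d.$$
If $r\le r_0$, Proposition 2.3 recovers all differences between $G$ and $B$, and we output $\widetilde G=G$. So assume $r>r_0$. The sketch contains independent parts for each of the $O(\log n)$ possible values of $r$ and for each of the $\tau^{-2}+1$ rounds below.

**The algorithm.** We maintain weights $z(u,b)>0$ for $u\in P$ and $b\ne B(u)$, with $\sum_bz(u,b)\le1$. Initially every weight is $1/(|\Sigma|n^k)$. A round has four parts.

1. **Round.** Set $\widetilde G(u)=b$ with probability $z(u,b)$, and $\widetilde G(u)=B(u)$ with the remaining probability. Use a fresh $\nu$-wise independent hash function, and truncate the probabilities to $O(\log n)$ bits with total error at most $1$.
2. **Search.** For each $\sigma$, run $O(\beta^{-1}\log n)$ independent copies of Lemma 4.1 on $G_\sigma-\widetilde G_\sigma$, with parameters $\delta'$ and $r$. The *candidates* are the tests given by the returned patterns, with both signs, and the two tests of the second form.
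3. **Check.** Sample tuples $\nu$-wise independently at rate $r_0/r$. Read the differences between $G$ and $\widetilde G$ on the sample with budget $O(r_0)$. Scale up to estimate $\psi(G)-\psi(\widetilde G)$ for each candidate. If all estimates are below $3\tau r$, output $\widetilde G$.
4. **Update.** Otherwise take a candidate $\psi$ with estimate at least $3\tau r$, and let $\phi(u,b)=\psi(u,b)-\psi(u,B(u))\in\{0,\pm1\}$. Multiply $z(u,b)$ by $1+\frac\tau2\phi(u,b)$. Wherever $\sum_bz(u,b)>1$, divide the weights of $u$ by this sum.

**Progress.** Let $z^*(u,b)=\mathbf 1[G(u)=b]$ for $b\ne B(u)$, so that $\|z^*\|_1=d$. Consider the potential
$$\Phi=\sum_{u,b}\Big(z^*(u,b)\ln\frac1{z(u,b)}+z(u,b)-z^*(u,b)\Big).$$
Every term is nonnegative, and $\Phi\ge\|z\|_1-d$. Initially $\Phi\le(\kappa-1)d\le r/4$. We show by induction that, with high probability, every update lowers $\Phi$ by at least $\tau^2r/4$.

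At the start of a round, the induction hypothesis gives $\|z\|_1\le\kappa d\le r/4$. Apply Proposition 2.5 with $U=r$ and accuracy $\tau/2$. It shows that, for all tests $\psi$ and their associated $\phi$,
$$|\psi(\widetilde G)-\psi(B)-\langle\phi,z\rangle|\le\tau r/2+1\le\tau r.\tag{6}$$
In particular, $\operatorname{dist}(G,\widetilde G)\le d+\|z\|_1+\tau r\le r$.

Now apply Proposition 2.5 to the sample in part 3, with $U=r_0$. The sample contains at most $2r_0$ differences, so they are read correctly. Moreover, every estimate has error at most $\tau r$.

A test used in an update therefore has $\psi(G)-\psi(\widetilde G)\ge2\tau r$. Since $\psi(G)=\psi(B)+\langle\phi,z^*\rangle$, inequality (6) gives $\langle\phi,z^*-z\rangle\ge\tau r$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, the multiplication changes $\Phi$ by at most
$$-\tfrac\tau2\langle\phi,z^*-z\rangle+\tfrac{\tau^2}4d\le-\tfrac{\tau^2}4r.$$
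Dividing the weights of a tuple by their sum $y>1$ changes $\Phi$ by at most $\ln y+1-y\le0$. This completes the induction, and it shows that there are at most $\tau^{-2}$ updates.

**Correctness.** When the algorithm stops, every candidate satisfies
$$|\psi(G)-\psi(\widetilde G)|<4\tau r\le\beta r.$$
Since $\beta r\le\delta'r\le\delta d$, the tests of the second form give (i).

For (ii), let $E=G_\sigma-\widetilde G_\sigma$. This tensor has at most $r$ nonzero entries and is independent of the sketches used to search in this round. If some tree pattern had $|Q|\le r/\delta'$ and $|E(Q)|\ge\delta'r$, then with high probability a candidate would have gap at least $\beta r$, and the algorithm would not stop. Hence every pattern with $|Q|\le r/\delta'$ has $|E(Q)|\le\delta'r\le\delta d$. Every larger pattern has $|E(Q)|\le r\le\delta'|Q|$. This proves (ii).

**Resources.** The sketch has $n\cdot\mathsf p(\delta)$ bits. We may assume this is less than the input size, since otherwise we store $G$. In particular, the union bounds above range over polynomially many rounds.

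We never store $z$. We store the list of tests used in updates, with $O(n\log n)$ bits each, and the current rounding seed, with $O(\nu\log n)$ bits. To evaluate $\widetilde G(u)$, replay the updates for the single tuple $u$. Keep its weights as integers over a common denominator, so that normalization just replaces the denominator by the sum of the numerators. Each update adds $O(\log(1/\tau))$ bits. The stated time and space bounds follow. ∎

## 5 Sublinear Algorithms

*Proof of Corollary 1.1.* The stream inserts and deletes pairs $(u,\sigma)$, and at the end every tuple of $P$ has exactly one label. Maintain the sketch of Theorem 1 by linearity, and decode it at the end. One label, such as "non-edge", may be left implicit, because its indicator is $\mathbf 1_P$ minus the other indicators. ∎

*Proof of Corollary 1.2.* The coordinator sends the $\widetilde O(n)$-bit seed to each machine and adds up the sketches they return.

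In MPC, assume there are $M\ge n$ machines, adding idle ones if necessary. Split the sketch into $n$ blocks of polylogarithmic size, and sum each block along its own tree of fan-in $n$. These trees have constant depth. Each level above the leaves has at most $n\lceil M/n\rceil\le2M$ nodes in total, so each machine hosts at most two of them. The $n$ sums are finally sent to one machine. The seed is distributed beforehand by using the same trees in reverse. ∎

*Proof of Corollary 1.3.* With query access to an instance, a pass is simulated by enumerating $P$. The streaming algorithm is therefore an algorithm $\mathcal A$ for Theorem 1 with $S_{\mathcal A}=\widetilde O(n)$. ∎

## Appendix A: Omitted Proofs

### A.1 A Polylogarithmic Approximation for Triplets and Quartets

The next lemma shows that the hypothesis $\alpha\le\operatorname{polylog}n$ can be met for problem 4. It uses pivoting in the style of [ACN08], and we have not optimized the ratio.

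**Lemma A.1.** *Triplet fitting and quartet fitting have polynomial-time $O(\log^2n)$-approximations.*

*Proof.* We use the following recursion twice. On a set $U$ of size $m$, list some candidate splits. A split is *admissible* if every part on which we recurse has size at most $7m/8$. Choose the admissible split that contradicts the fewest labels among the tuples it decides.

Let $e$ be the number of errors inside $U$ of a fixed optimal solution, and let $e_p$ count those that involve $p$. The recursion has depth $O(\log n)$, and the sets at each depth are disjoint. So if some admissible split always costs at most $\kappa e$, the approximation ratio is $O(\kappa\log n)$.

*Orders with ties.* Here pairs are labeled $<$, $=$ or $>$. Each pivot $p$ gives a split into three parts, and we recurse on the two outer ones. An arbitrary split into two halves is also a candidate, and it is admissible.

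In the optimal order, at least $m/2$ pivots have at most $3m/4$ elements strictly on each side. One of them has $e_p\le4e/m$. If $e_p\le m/8$, its split is admissible and costs at most $e+me_p\le5e$. Otherwise $e>m^2/32$, and the split into halves costs at most $8e$. This gives ratio $O(\log n)$.

*Triplets.* For a pivot $p$, read $pu|v$ as $u<v$, and read $uv|p$ as $u=v$. A tree induces an order with ties whose classes are the subtrees hanging off the path from $p$ to the root.

For each $p$, fit such an order by the previous algorithm, and hang its classes along a path above $p$. This split decides every triple that is not inside a class. Also include the split that puts two arbitrary halves under a common root.

In the optimal tree restricted to $U$, take the lowest node with more than $m/2$ leaves. For each leaf $p$ below it, all true classes have size at most $m/2$. One such leaf has $e_p\le6e/m$. Its fitted order differs from the true order on $O(e_p\log n)$ pairs. Each such pair affects at most $m$ triples, so this split costs $O(e\log n)$.

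If this split is not admissible, it has a class of size more than $7m/8$. The two orders then differ on $\Omega(m^2)$ pairs, so $m^3=O(e\log n)$. In that case the split into halves costs $O(e\log n)$. This gives ratio $O(\log^2n)$.

*Quartets.* For each leaf $z$, view the quartets containing $z$ as rooted triplets, fit them, and attach $z$ to the root. Return the best of these $n$ trees.

Some $z$ is involved in at most $4\,\mathrm{OPT}/n$ errors of the optimal tree. The tree fitted for this $z$ differs from the optimal tree, rooted at $z$, on $O(\mathrm{OPT}\cdot\log^2n/n)$ triplets. A quartet is determined by the rooted triplets it contains, and each triplet lies in at most $n$ quartets. So the two trees differ on $O(\mathrm{OPT}\cdot\log^2n)$ quartets. ∎

### A.2 Hardness of De-sparsifying Independent Samples

Fix $k\ge3$ and $\theta\in(0,1)$. In *noisy $k$-XOR* we receive independent pairs $(u,y)$, where $u$ is uniform in $V^k$ and $y\in\{\pm1\}$. In the null case $y$ is uniform. In the planted case $\mathbb E[y\mid u]=\theta x_{u_1}\cdots x_{u_k}$ for a hidden uniform $x\in\{\pm1\}^n$. It is conjectured that no polynomial-time algorithm distinguishes the two cases from $n^{k/2-\Omega(1)}$ pairs; see [FPV15, BM16].

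**Proposition A.2.** *Let $\delta=\theta2^{-k-5}$ and $s=o(n^{k/2})$ with $s\to\infty$. Suppose a polynomial-time algorithm receives $s$ independent uniform samples from any $R\subseteq V^k$, together with a $(1\pm\delta)$-estimate of $|R|$. Suppose that with probability $0.9$ it outputs a set $\widetilde R$ satisfying the inequality of Result 2 for all boxes. Then noisy $k$-XOR can be distinguished with constant advantage, in polynomial time, from $3s$ pairs.*

*Proof.* Let $p_u=\Pr[y=1\mid u]$ and $Z=\sum_up_u$. With probability $1-o(1)$, the vector $x$ is nearly balanced, $Z=(\frac12+o(1))n^k$, and at least $s$ pairs have $y=1$. Give the algorithm the first $s$ such tuples and the estimate $n^k/2$.

These tuples are independent with law $p_u/Z$. Compare them with uniform samples from a random set $R$ that contains each $u$ independently with probability $p_u$. In the second experiment, by Jensen's inequality, a sequence of distinct tuples $u^1,\dots,u^s$ has probability at least
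$$(Z+s)^{-s}\prod_ip_{u^i}\ge\Big(1-\frac{s^2}Z\Big)\prod_i\frac{p_{u^i}}Z.$$
In the first experiment, repetitions have probability $o(1)$. So the two input distributions are at total variation distance $o(1)$, and we may analyze the second.

Let $D(R)=\max_Q\big||R\cap Q|-|Q|/2\big|$, where $Q$ ranges over boxes. With probability $1-o(1)$, the following hold.

- In the null case, $D(R)=o(n^k)$, by Hoeffding's inequality and a union bound over the $2^{kn}$ boxes.
- In the planted case, the box $\{v:x_v=1\}^k$ gives $D(R)\ge(16\delta-o(1))n^k$.

When the algorithm succeeds, $|D(\widetilde R)-D(R)|\le2\delta n^k$. Finally, $D(\widetilde R)$ is the cut norm of an explicit tensor with bounded entries. It can be estimated to within $\delta n^k$ in randomized polynomial time [FK99, AFKK03], and this estimate separates the two cases. ∎
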